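# A Fully Affine Invariant Polynomial Time Method for Smooth Monotone Systems and Contractive Steady State Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A dynamical system may contract in an inner product that is unknown and arbitrarily far from the Euclidean one. The known polynomial time methods for its steady state have a cost that grows with this distortion. The paper shows that the dependence can be removed completely. We consider systems in $\mathbb R^n$ which, after unknown linear transformations of both domain and image space, are strongly monotone with a globally bounded and Lipschitz continuous Jacobian. A bound $\kappa$ on the constants and the initial residual is given. We construct a deterministic method that is invariant under all such transformations. It reaches the region of quadratic convergence of Newton's method at a cost polynomial in $n$ and $\log\kappa$. For smooth contractive steady state problems whose Jacobian stays within a bounded distance of a fixed matrix, the cost is also independent of the stiffness of that matrix, and unknown linear invariants are preserved. Exact Jacobians and exact real arithmetic are assumed. The degree of the polynomial is high, and no claim of practical efficiency is made.

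**Keywords:** affine invariance, steady state problems, contractivity, dynamical invariants, pseudo-transient continuation, monotone equations, ellipsoid method, complexity

**MSC:** 65H10, 65H20, 65Y20, 47H05

## 1 Introduction

We consider a nonlinear system $F(x)=0$ in $\mathbb R^n$, typically the steady state equation of

$$\dot x=F(x),\qquad x(0)=x_0 . \tag{1.1}$$

Deuflhard [6] analyzed pseudo-transient continuation for this problem (see also Kelley and Keyes [12]) with two requirements in mind. First, linear dynamical invariants should be respected even when they are unknown. Second, algorithm and theory should be *affine similar*, that is, independent of the linear coordinates in which (1.1) is written.

The first requirement is met in [6], but the second is not. An attractive steady state gives contractivity in a canonical norm $|u|=\|T^{-1}u\|$ with unknown $T$, whereas the algorithm and its analysis use the Euclidean norm. Passing between the two costs a distortion factor $\operatorname{cond}(T)$, which is regarded there as unavoidable. A contractive system may even violate the Euclidean hypotheses altogether. Where they hold, the guaranteed residual reduction per step is $1-1/(2h)$, in terms of a measure $h>1$ of the nonlinearity.

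The same difficulty appears in the general theory of Newton methods [7]. Newton's iterates are invariant under independent transformations of domain and image space. Globalizations measure corrections or residuals, however, and keep only part of this invariance.

For a known inner product much better bounds are available. Optimal dimension independent second order methods are given by Jiang and Yoon [11]; their cost is a power of the inverse accuracy. In finite dimension, the ellipsoid method finds the fixed point of a Euclidean contraction in polynomial time [16].

The closest work to ours is by Anagnostides et al. [1], extended by Daskalakis, Farina and Zhang [5]. These authors obtain polynomial time for contractions in an *unknown* inner product, without using derivatives. Their bounds involve Euclidean radii of the domain and a Euclidean bound on the unknown matrix. In our setting they therefore grow with $\log\operatorname{cond}(T)$, and the methods are not affine similar. Removing a dependence on scaling is a familiar goal in linear programming and complementarity [4, 8], where the unknown scalings are diagonal and the matrix is given.

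The present paper removes the distortion altogether.

- **Monotone systems (Theorem 4.3).** Suppose that $CF(x_0+By)$, for some unknown nonsingular $B$ and $C$, is strongly monotone with a globally bounded and Lipschitz continuous Jacobian, as quantified by a given number $\kappa$. Then a method with the *full* affine invariance of Newton's method solves $F(x)=0$ at a cost polynomial in $n$ and $\log\kappa$. Nothing depends on $B$ or $C$.
- **Steady states (Theorem 5.1).** Suppose that the Lipschitz conditions of [6] hold throughout the invariant affine space, in some unknown inner product. Suppose also that the Jacobian deviates from $F'(x_0)$ by at most $\delta$ times the contraction rate. Then an affine similar method finds the steady state at a cost polynomial in the dimension and in the logarithm of a given bound on $h$ and $\delta$. The cost depends neither on $\operatorname{cond}(T)$ nor on the stiffness.

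To our knowledge, no method with either guarantee was known.

The method never measures a residual or a correction. It represents differences of $F$ by averages of Jacobians, and it examines these matrices only through traces of products. Traces do not see the strictly triangular part of a family of matrices, and this is where an unbounded distortion can hide. The error made by ignoring that part is nearly nilpotent. It is therefore small in a suitably graded norm, and monotonicity survives the grading.

Section 2 fixes the problem class. Section 3 provides three auxiliary results. Section 4 presents the method and its analysis, and Section 5 treats steady state problems with dynamical invariants.

## 2 Preliminary considerations

Throughout, $\|\cdot\|$ denotes the Euclidean norm or the spectral norm, and $(\cdot,\cdot)$ the Euclidean inner product. Cost is measured in evaluations of $F$ and $F'$ and in exact real operations, namely arithmetic, square roots and comparisons.

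**Affine invariance.** For nonsingular matrices $B,C$ and a point $a$, consider the change of problem

$$F\ \longrightarrow\ CF(a+B\,\cdot\,),\qquad x_0\ \longrightarrow\ B^{-1}(x_0-a). \tag{2.1}$$

A method is *fully affine invariant* if, under every such change, all its evaluation points and its result transform by $x\to B^{-1}(x-a)$. It is *affine similar* if this holds whenever $C=B^{-1}$.

**Problem class.** Let $F\in C^1(\mathbb R^n,\mathbb R^n)$. A pair of nonsingular matrices $(B,C)$ is called *$\kappa$-admissible* if $\tilde F(y)=CF(x_0+By)$ satisfies, for all $y,z,u\in\mathbb R^n$,

$$
\begin{aligned}
(\tilde F'(y)u,u)&\ge\|u\|^2, & \|\tilde F'(y)\|&\le\kappa,\\
\|\tilde F'(y)-\tilde F'(z)\|&\le\kappa\|y-z\|, & \|\tilde F(0)\|&\le\kappa .
\end{aligned}\tag{2.2}
$$

We assume that such a pair exists and that only $\kappa$ is known. This class of problems is invariant under (2.1). By strong monotonicity, $F$ has a unique zero $x^*$. Since $\kappa$ may be increased, we assume from now on that

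$$\kappa\ge n+10 .$$

**Geometric distortion.** In three of the four invariance classes of [7] a suitable norm is at hand. If $B$ is known, we can use $\|B^{-1}u\|$. If $C$ is known, we can use $\|CF'(x_0)u\|$. If $C=B^T$, we can use $(F'(x_0)u,u)^{1/2}$. Each of these lies within a factor $\kappa$ of $\|B^{-1}u\|$.

Under affine similarity there is no such candidate. Take $x_0=0$ and

$$F(x)=\big(1-x_1,\ \Lambda\varphi(x_1)-x_2\big),\qquad \varphi(0)=\varphi'(0)=0,\quad |\varphi'|,|\varphi''|\le1 .$$

The pair $B=\operatorname{diag}(1,\Lambda)$, $C=-2B^{-1}$ is $4$-admissible for every $\Lambda>0$, and $F'(x_0)=-I$. If the system is contractive in $\|T^{-1}u\|$, then

$$\operatorname{cond}(T)\ge\|\exp F'(x)\|\ge\Lambda|\varphi'(x_1)|/e .$$

An arbitrarily high bump can be added to $\Lambda\varphi$ away from any finite set of points without leaving this family. Hence finitely many evaluations give no upper bound on the distortion. A method that adapts its norm to the data may have to revise it after every evaluation.

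**Normalization.** The method works with

$$G(x)=F'(x_0)^{-1}F(x).$$

Under (2.1), $G$ becomes $B^{-1}G(a+B\,\cdot\,)$. An affine similar method for $G$ is thus fully affine invariant for $F$.

For the analysis only, we fix an admissible pair and define

$$|u|=\|B^{-1}u\|,\qquad b(u,v)=\big(\tilde F'(0)B^{-1}u,\ B^{-1}v\big).$$

The bilinear form $b$ need not be symmetric. We write $|X|$ for the operator norm induced by $|\cdot|$. Since $\|\tilde F'(0)^{-1}\|\le1$, conditions (2.2) give

$$|G(x_0)|\le\kappa,\qquad |G'(x)-G'(y)|\le\kappa|x-y|,\qquad |b(u,v)|\le\kappa|u||v| . \tag{2.3}$$

For every $J$ in the closed convex hull of the Jacobians of $G$, including $J=G'(x_0)=I$, they also give

$$|J|\le\kappa,\qquad b(Ju,u)\ge|u|^2 . \tag{2.4}$$

Writing $G(x)=J(x-x^*)$ with such a $J$, we obtain

$$|x-x^*|\le\kappa\,|G(x)| . \tag{2.5}$$

Finally, we fix the parameters

$$\eta=\kappa^{-20},\qquad \Omega=\kappa^{32n^2},\qquad \beta=\Omega^{-2},\qquad d=\lceil 2n\log_2(1/\beta)\rceil=O(n^3\log\kappa).$$

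## 3 Auxiliary results

**Mean value Jacobians.** The first tool is a constructive mean value theorem that needs no norm. It combines bisection with Carathéodory reduction, in the manner of recombination in cubature [13].

**Lemma 3.1** *For any $x,y$ one can compute a convex combination $J(x,y)$ of Jacobians of $G$ such that*

$$|G(y)-G(x)-J(x,y)(y-x)|\le\kappa\,2^{-d}|y-x|^2 . \tag{3.1}$$

*This takes $O(nd)$ evaluations and polynomially many operations. The procedure is affine similar.*

**Proof.** For an interval $I=[s,t]\subset[0,1]$ put

$$\sigma_I=\frac{G(x+t(y-x))-G(x+s(y-x))}{t-s}.$$

We maintain a convex combination $G(y)-G(x)=\sum_I\lambda_I\sigma_I$ over at most $n+1$ intervals, starting with $[0,1]$.

In one round we bisect every interval and give each half the weight $\lambda_I/2$. This leaves the sum unchanged. While more than $n+1$ intervals remain, we choose $\mu\ne0$ with $\sum_I\mu_I(1,\sigma_I)=0$. We then subtract a positive multiple of $\mu$ from $\lambda$ until a weight vanishes, and drop that interval. The vector $\mu$ is read off from the reduced row echelon form of the matrix with columns $(1,\sigma_I)$. This form does not change under $\sigma_I\to B^{-1}\sigma_I$.

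After $d$ rounds all intervals have length $2^{-d}$. Let $s_I$ be the left end of $I$ and set

$$J(x,y)=\sum_I\lambda_I\,G'(x+s_I(y-x)).$$

By (2.3), each $\sigma_I$ differs from $G'(x+s_I(y-x))(y-x)$ by at most the right side of (3.1). ∎

**Cutting planes in a coefficient space.** The second tool is a version of the "ellipsoid against hope" scheme of Papadimitriou and Roughgarden [14], as applied to contractions in [1, 5]. We need it without a bounded domain. Let

$$\mathcal Z=\{Z\in\mathbb R^{(m+1)\times(m+1)}:\ \|I-Z\|\le1\}.$$

**Lemma 3.2** *Let $1\le m\le n^2$. Suppose that a procedure returns, for each $p\in\mathbb R^m$, a vector $c(p)\in\mathbb R^m$ with*

$$\|c(p)\|\le2m\kappa(1+\|p\|).$$

*Then $O(n^{10}\log\kappa)$ calls at points $p_k$ with $1+\kappa\|p_k\|_1\le\Omega$, together with polynomially many operations, yield weights $w_k\ge0$ with sum $1$ such that*

$$\sum_kw_k\begin{pmatrix}0\\c(p_k)\end{pmatrix}^{\!T}Z\begin{pmatrix}1\\p_k\end{pmatrix}\le\eta\qquad\text{for all }Z\in\mathcal Z . \tag{3.15}$$

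**Proof.** We first find a good point $p$ for a single $Z\in\mathcal Z$. Write the last $m$ rows of $Z$ as $(q\ \ A)$, where $A$ is square. From $\|I-Z^T\|\le1$ we get $\|Z^T\xi\|^2\le2\xi^TZ\xi$. With $\xi=(0,u)$ and $\|u\|=1$ this gives

$$(q,u)^2\le2u^TAu\le2\|A^Tu\| .$$

Let $s_i$ be the singular values of $A$, and let $q_i$ be the coordinates of $q$ in the left singular vectors. Then $q_i^2\le2s_i$.

Put $\theta=\kappa^{-27}$. For $\sigma=\theta^{2j+1}$, $j=0,\dots,m$, the intervals $(\theta\sigma,\sigma/\theta)$ are disjoint. One of them therefore contains no $s_i$. For this $\sigma$, the vector $p=-A^T(AA^T+\sigma^2I)^{-1}q$ satisfies

$$\|p\|^2\le\sum_i\frac{2s_i^3}{(s_i^2+\sigma^2)^2}\le\frac{2m\theta}{\sigma},\qquad
\|q+Ap\|^2\le\sum_i\frac{2s_i\sigma^4}{(s_i^2+\sigma^2)^2}\le2m\theta\sigma .$$

Consequently

$$\|p\|\le\sqrt{2m}\,\theta^{-m},\qquad (1+\|p\|)\,\|q+Ap\|\le4m\theta .$$

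We find a $p$ with these two properties by trying the $m+1$ values of $\sigma$. The first property implies $1+\kappa\|p\|_1\le\kappa^{27n^2+4}\le\Omega$. The second implies

$$c(p)^T(q+Ap)\le8m^2\kappa\theta\le\eta/4 . \tag{3.16}$$

Now we run the central cut ellipsoid method [10] in the space of matrices $Z$, starting from the Frobenius ball of radius $\sqrt{m+1}$ about $I$.

- At a center outside $\mathcal Z$ we use a hyperplane separating it from $\mathcal Z$.
- At a center $Z_k\in\mathcal Z$ we compute $p_k$ as above. Let $f_k(Z)$ be the linear function multiplying $w_k$ in (3.15). We keep the half space $f_k(Z)\ge f_k(Z_k)$. If $f_k=0$, we stop with $w_k=1$.

By (3.16), no $Z\in\mathcal Z$ with $\min_kf_k(Z)\ge\eta/4$ is ever discarded.

In the Frobenius norm, each $f_k$ has Lipschitz constant at most $\Omega^3$. The set $\mathcal Z$ has diameter at most $2\sqrt{m+1}$ and contains a unit ball. Suppose that $\min_kf_k(Z^*)\ge\eta/2$ for some $Z^*\in\mathcal Z$, and put $t=\eta/(16\sqrt{m+1}\,\Omega^3)$. Then no point of $(1-t)Z^*+t\mathcal Z$ has been discarded, so the ellipsoid contains a ball of radius $t$. Its volume rules this out after

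$$O\big(m^4\log(\sqrt{m+1}/t)\big)=O(n^{10}\log\kappa)$$

steps. At that point $\max_{\mathcal Z}\min_kf_k<\eta/2$.

By the minimax theorem, the convex function $w\mapsto\max_{\mathcal Z}\sum_kw_kf_k$ has a minimum below $\eta/2$ on the simplex. This function is explicit: it is the trace plus the nuclear norm of a matrix that is linear in $w$. It can be minimized to accuracy $\eta/2$ in polynomially many operations [10], without further calls. ∎

**A trace test.** In a real matrix algebra, the elements $R$ with $\operatorname{tr}(RY)=0$ for all $Y$ form a nilpotent ideal; see [15] for the role of traces as similarity invariants. The third tool is a quantitative form of this fact that also preserves monotonicity. Kronecker squares and diagonal rescalings are used in related ways for the joint spectral radius [2, 3].

Let $\mathcal A$ and $\mathcal R$ be lists of $n\times n$ matrices with $N$ entries in total. Define

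$$\Gamma=\frac{2n\sqrt N}{\beta^2},\qquad M=\Gamma^n,\qquad
\Psi=\frac1N\Big(\sum_{X\in\mathcal A}X\otimes X+M^2\sum_{R\in\mathcal R}R\otimes R\Big).$$

The *trace test* is the condition

$$\operatorname{tr}\Psi^k\le n^2\qquad\text{for }k=1,\dots,n^2 . \tag{3.17}$$

**Lemma 3.3** *Assume $|X|\le1$ for every matrix $X$ in either list.*

*(i) If the test fails, then polynomially many operations yield some $R\in\mathcal R$ and a possibly empty product $Y$ of listed matrices with*

$$|\operatorname{tr}(RY)|\ge M^{-n^2}.$$

*(ii) If the test holds, then there are an inner product norm $|\cdot|_*$ and a bilinear form $b_*$ with*

$$\beta^{n-1}|u|\le|u|_*\le|u|,\qquad |X|_*\le2\ \ (X\in\mathcal A),\qquad |R|_*\le n\beta\ \ (R\in\mathcal R),$$

$$|b_*(v,u)|\le\kappa^2|v|_*|u|_*,\qquad b_*(u,u)\ge|u|_*^2 .$$

*Moreover, every convex combination $J$ of Jacobians of $G$ with $J/\kappa\in\mathcal A$ satisfies*

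$$b_*(Ju,u)\ge\tfrac12|u|_*^2 .$$

**Proof.** The number $\operatorname{tr}\Psi^k$ is the mean of $M^{2\rho(W)}(\operatorname{tr}W)^2$ over all $N^k$ words $W$ of length $k$. Here $\rho(W)$ counts the letters taken from $\mathcal R$.

(i) Suppose that this mean exceeds $n^2$. The conditional mean, given the first $j$ letters, is the trace of the product of their weighted Kronecker squares with $\Psi^{k-j}$. We choose the letters one at a time, always taking the first listed one that keeps the conditional mean above $n^2$. This gives a word with $M^{2\rho(W)}(\operatorname{tr}W)^2>n^2$.

Since $|W|\le1$, we have $|\operatorname{tr}W|\le n$. Hence $1\le\rho(W)\le n^2$ and $|\operatorname{tr}W|\ge M^{-n^2}$. A cyclic permutation brings $W$ to the form $RY$.

(ii) The first $n^2$ power sums of the eigenvalues of $\Psi$ lie in $[0,n^2]$. By Newton's identities and induction, the $k$-th coefficient of its characteristic polynomial has modulus at most $n^{2k}$. All eigenvalues therefore have modulus at most $2n^2$.

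We use coordinates that are orthonormal for $|\cdot|$. The linear map

$$\Phi(Q)=\frac1N\Big(\sum_{X\in\mathcal A}X^TQX+M^2\sum_{R\in\mathcal R}R^TQR\Big)$$

has the same eigenvalues as $\Psi$. Thus $Q=\sum_{k\ge0}(4n^2)^{-k}\Phi^k(I)$ converges, and it satisfies $Q\succeq I$ and $\Phi(Q)\preceq4n^2Q$.

After an orthogonal change of coordinates, $Q=\operatorname{diag}(q_i^2)$ with $q_1\ge\dots\ge q_n>0$. The diagonal entries of $\Phi(Q)\preceq4n^2Q$ give

$$|X_{ij}|\le\beta^2\Gamma\,\frac{q_j}{q_i}\quad(X\in\mathcal A),\qquad
|R_{ij}|\le\frac{\beta^2\Gamma}{M}\,\frac{q_j}{q_i}\quad(R\in\mathcal R).$$

Let the *level* $t(i)$ be the number of indices $l<i$ with $q_l>\Gamma q_{l+1}$. The levels define a block structure. Since $\Gamma^{-1}\le\beta^2$, every listed matrix satisfies

$$|X_{ij}|\le\beta^{2(t(j)-t(i))}\qquad\text{if }t(j)>t(i). \tag{3.18}$$

Within one level $q_j/q_i\le\Gamma^{n-1}$. Hence the entries in the diagonal blocks of each $R\in\mathcal R$ have modulus at most $\beta^2$.

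Set $D=\operatorname{diag}(\beta^{t(i)})$ and $|u|_*=|Du|$. The entries of $DXD^{-1}$ are $\beta^{t(i)-t(j)}X_{ij}$. Below the diagonal blocks they have modulus at most $\beta$, because $|X_{ij}|\le1$. Above these blocks the same bound follows from (3.18). Denoting the block diagonal part of $X$ by $X^{\rm diag}$, we obtain

$$|DXD^{-1}-X^{\rm diag}|\le n\beta,\qquad |X^{\rm diag}|\le1 . \tag{3.19}$$

For $R\in\mathcal R$, all entries of $DRD^{-1}$ have modulus at most $\beta$. This proves the assertions about $|\cdot|_*$.

It remains to construct $b_*$, which we do by taking Schur complements of $b$. Let $V_t$ be the coordinate subspace of level $t$, and let $W_t=\bigoplus_{s>t}V_s$. Write $u_t$ for the component of $u$ in $V_t$. As $b$ is positive definite, there is a unique $\tilde u_t\in u_t+W_t$, depending linearly on $u_t$, such that

$$b(w,\tilde u_t)=0\qquad\text{for all }w\in W_t .$$

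From $|\tilde u_t|^2\le b(\tilde u_t,\tilde u_t)=b(u_t,\tilde u_t)$ and (2.3) we get $|u_t|\le|\tilde u_t|\le\kappa|u_t|$. The form

$$b^{\rm diag}(v,u)=\sum_tb(v_t,\tilde u_t)$$

is therefore bounded by $\kappa^2|v||u|$, and $b^{\rm diag}(u,u)\ge|u|^2$.

Let $J$ be as in the statement, and let $J^{\rm low}$ be its lower block triangular part, including the diagonal blocks. By (3.18), $|J-J^{\rm low}|\le\kappa n\beta$. Moreover, $J^{\rm low}\tilde u_t\in J^{\rm diag}u_t+W_t$. Using (2.4), we obtain

$$b^{\rm diag}(J^{\rm diag}u,u)=\sum_tb(J^{\rm low}\tilde u_t,\tilde u_t)\ge(1-\kappa^2n\beta)\,|u|^2 .$$

Finally, put $b_*(v,u)=b^{\rm diag}(Dv,Du)$. By (3.19),

$$b_*(Ju,u)\ge(1-\kappa^2n\beta-\kappa^3n\beta)\,|u|_*^2\ge\tfrac12|u|_*^2 .\qquad∎$$

## 4 A fully affine invariant method

Corrections will have the form $PG(x)$, where the matrix $P$ is built from Jacobians seen earlier. To assign coordinates to such matrices we maintain a *frame*. It consists of matrices $X_1,\dots,X_m$ and $Y_1,\dots,Y_m$ for which

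$$H=\big(\operatorname{tr}(X_iY_j)\big)_{i,j}$$

is nonsingular. The $X_i$ are then linearly independent, so $m\le n^2$. The *coordinates* $a\in\mathbb R^m$ of a matrix $X$ are defined by

$$\operatorname{tr}\Big(\big(X-\sum_ia_iX_i\big)Y_j\Big)=0,\qquad j=1,\dots,m . \tag{4.1}$$

The frame is updated by the maximal volume principle of cross approximation [9], applied to the trace pairing.

**Algorithm.** Start with $m=1$ and $X_1=Y_1=I$. A *sweep* consists of the following steps.

1. Set $x=x_0$ and $\mathcal A=(X_1,\dots,X_m)$. Let $\mathcal R$ be empty.

2. Perform the following *stage* $d$ times.

   (a) Put $g=G(x)$ and run the procedure of Lemma 3.2. To answer a call at $p$, compute
   $$P=\sum_ip_iX_i,\quad y=x+Pg,\quad J=J(x,y),\quad s=1+\kappa\|p\|_1,\quad X=\frac{I+JP}{s},$$
   and the coordinates $a$ of $X$.

   - *Exchange.* If $|a_i|>2$ for some $i$, replace the first such $X_i$ by $X$ and begin a new sweep.
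   - Otherwise return $c(p)=sa$. Append $J/\kappa$ to $\mathcal A$, and append $R=(X-\sum_ia_iX_i)/(1+2m)$ to $\mathcal R$.

   (b) Let $y_k$ be the points and $w_k$ the weights obtained in (a). Put $\bar x=\sum_kw_ky_k$. Append all matrices $J(\bar x,y_k)/\kappa$ to $\mathcal A$, and set $x=\bar x$.

3. If the trace test (3.17) holds, return $\hat x=x$.

   *Extension.* Otherwise take $R$ and $Y$ from Lemma 3.3(i). Add $X_{m+1}=R$ and $Y_{m+1}=Y$ to the frame, and begin a new sweep.

Every answer in step 2(a) satisfies $\|c(p)\|\le2\sqrt m\,s\le2m\kappa(1+\|p\|)$, as Lemma 3.2 requires.

**Convergence analysis.** We first bound the number of sweeps. The bound rests on the fact that $\det H$ is computable, while its size is controlled by the unknown norm.

**Lemma 4.1** *The matrix $H$ stays nonsingular, and all matrices in the frame and in the lists have norm $|\cdot|$ at most $1$. The algorithm stops after $O(n^7\log\kappa)$ sweeps.*

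**Proof.** Assume the first two claims for the current frame. Then $|P|\le\|p\|_1$, and (2.4) gives $|J/\kappa|\le1$ and $|X|\le1$. If no exchange occurs, then also $|R|\le1$. Products of listed matrices have norm at most $1$ as well. So the norm bounds persist.

An exchange multiplies $\det H$ by $a_i$, and hence at least doubles its modulus. In an extension, $R$ was formed with the current frame. By (4.1) the new row of $H$ is $(0,\dots,0,\operatorname{tr}(RY))$, so $|\det H|$ is multiplied by at least $M^{-n^2}$. In both cases $H$ stays nonsingular. In particular, there are fewer than $n^2$ extensions.

A sweep lists $N=O(n^{13}\log^2\kappa)$ matrices, so $\log M=O(n^3\log\kappa)$ uniformly over all sweeps. Initially $\det H=n$. The entries of $H$ have modulus at most $n$, and Hadamard's inequality gives $|\det H|\le n^{2n^2}$ at all times. The number of exchanges is therefore at most

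$$2n^2\log_2n+n^4\max\log_2M=O(n^7\log\kappa).\qquad∎$$

Now consider the last sweep, and let $|\cdot|_*$ and $b_*$ be given by Lemma 3.3(ii). They are determined only once the sweep is complete, but they apply to all of its stages.

**Lemma 4.2** *In any stage of the last sweep, $|G(x)|_*\le\kappa$ implies*

$$|G(\bar x)|_*\le\tfrac12|G(x)|_* .$$

**Proof.** If $g=G(x)=0$, then $\bar x=x$. So let $\gamma=|g|_*\in(0,\kappa]$. Quantities belonging to the $k$-th call carry the index $k$. Put

$$v_k=\frac{y_k-x}{\gamma},\qquad \bar v=\sum_kw_kv_k,\qquad r_k=\frac1\gamma\sum_ic(p_k)_iX_ig,\qquad \bar g=\frac{G(\bar x)}{\gamma}.$$

*Two representations of $r_k$.* By construction,

$$I+J_kP_k=\sum_ic(p_k)_iX_i+s_k(1+2m)R_k .$$

Here $s_k\le\Omega$ and $|R_k|_*\le n\beta$. Applying both sides to $g/\gamma$ gives

$$r_k=g/\gamma+J_kv_k+e_k,\qquad |e_k|_*\le\Omega(1+2n^2)\,n\beta\le\eta . \tag{4.10}$$

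Both $|y_k-x|$ and $|y_k-\bar x|$ are at most $2\Omega|g|\le2\Omega\beta^{1-n}\gamma$. Since $2^{-d}\le\beta^{2n}$, the errors (3.1) for the pairs $(x,y_k)$ and $(\bar x,y_k)$ are at most

$$4\kappa\Omega^2\beta^2\gamma^2\le4\kappa^2\beta\gamma\le\eta\gamma .$$

The same bound holds in the smaller norm $|\cdot|_*$. Comparing the two resulting expressions for $G(y_k)$, and writing $\bar J_k=J(\bar x,y_k)$, we obtain

$$r_k=\bar g+\bar J_k(v_k-\bar v)+e_k',\qquad |e_k'|_*\le3\eta . \tag{4.11}$$

*Use of the weights.* For $z\in\mathbb R^n$ define the linear map

$$U:\mathbb R^{m+1}\to\mathbb R^n,\qquad U(\alpha,p)=\alpha z+\frac1\gamma\sum_ip_iX_ig .$$

Since $|X_i|_*\le2$, we have $|U\xi|_*^2\le\mu\|\xi\|^2$ with $\mu=|z|_*^2+4m$. Define a matrix $Z$ by

$$\xi^TZ\zeta=\frac{b_*(U\xi,U\zeta)}{\kappa^4\mu}.$$

The two bounds on $b_*$ give

$$\|Z\zeta\|^2\le\frac{|U\zeta|_*^2}{\kappa^4\mu}\le\zeta^TZ\zeta .$$

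Hence $\|(I-Z)\zeta\|\le\|\zeta\|$, that is, $Z\in\mathcal Z$. Inequality (3.15) now reads

$$\sum_kw_k\,b_*(r_k,\ v_k+z)\le\eta\kappa^4\big(|z|_*^2+4m\big)\qquad\text{for all }z\in\mathbb R^n . \tag{4.12}$$

*First choice of $z$.* By (4.10),

$$b_*(r_k,v_k)\ge\tfrac12|v_k|_*^2-2\kappa^2|v_k|_*\ge\tfrac14|v_k|_*^2-4\kappa^4 .$$

With $z=0$, inequality (4.12) yields $\sum_kw_k|v_k|_*^2\le25\kappa^4$. Put $u_k=v_k-\bar v$. Then

$$|\bar v|_*\le5\kappa^2,\qquad \sum_kw_k|u_k|_*\le5\kappa^2,\qquad \sum_kw_ku_k=0 .$$

*Second choice of $z$.* We may assume $\bar g\ne0$. Take $z=-\bar v+te$ with $e=\bar g/|\bar g|_*$ and $t=1/(8\kappa^6)$. Then $v_k+z=u_k+te$, and the right side of (4.12) is at most $37\eta\kappa^8$.

On the left side we insert (4.11). Using $|\bar J_k|_*\le2\kappa$, its three terms are bounded below as follows:

$$
\begin{aligned}
\sum_kw_k\,b_*(\bar g,\,u_k+te)&\ge t\,|\bar g|_*,\\
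b_*(\bar J_ku_k,\,u_k+te)&\ge\tfrac12|u_k|_*^2-2\kappa^3t\,|u_k|_*\ge-2\kappa^6t^2=-t/4,\\
\sum_kw_k\,b_*(e_k',\,u_k+te)&\ge-18\eta\kappa^4 .
\end{aligned}
$$

Altogether,

$$|\bar g|_*\le\frac14+\frac{38\eta\kappa^8}{t}=\frac14+304\,\kappa^{-6}\le\frac12 .\qquad∎$$

**Theorem 4.3** *Let $F\in C^1(\mathbb R^n,\mathbb R^n)$ and $x_0$ possess a $\kappa$-admissible pair, where $\kappa\ge n+10$ is given. The algorithm above is deterministic and fully affine invariant. It uses*

$$O(n^{24}\log^4\kappa)$$

*evaluations of $F$ and $F'$, and a number of real operations polynomial in $n$ and $\log\kappa$. The ordinary Newton iterates $x^k$ started at its result $x^0=\hat x$ satisfy*

$$\|B^{-1}(x^k-x^*)\|\le\frac2\kappa\,2^{-2^k},\qquad k=0,1,\dots, \tag{4.13}$$

*simultaneously for all $\kappa$-admissible pairs $(B,C)$.*

**Proof.** *Invariance.* We follow the steps of the algorithm under (2.1). Points transform affinely, vectors by $B^{-1}$, and matrices by similarity. All coefficients and decisions are obtained from traces, from the echelon forms in Lemma 3.1, and from the computation in Lemma 3.2, whose input consists of earlier coefficients. By induction, they are unchanged.

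*Cost.* There are $O(n^7\log\kappa)$ sweeps, each with at most $d=O(n^3\log\kappa)$ stages. A stage makes $O(n^{10}\log\kappa)$ calls. Each call accounts for two mean value Jacobians, and thus for $O(n^4\log\kappa)$ evaluations. The product of these numbers is the stated bound. All remaining work is polynomial.

*Accuracy.* We have $|G(x_0)|_*\le|G(x_0)|\le\kappa$. By induction, Lemma 4.2 applies to all $d$ stages of the last sweep. Hence

$$|G(\hat x)|\le\beta^{1-n}\,2^{-d}\kappa\le\kappa\beta^{n+1}\le\kappa^{-2},$$

and (2.5) gives $|\hat x-x^*|\le1/\kappa$.

By (2.2), the Jacobians of $\tilde F$ have inverses of norm at most $1$ and Lipschitz constant $\kappa$. Newton's method therefore satisfies

$$|x^{k+1}-x^*|\le\tfrac\kappa2\,|x^k-x^*|^2,$$

which proves (4.13). The admissible pair entered only the analysis, so the estimate holds for each of them. ∎

## 5 Steady state problems with dynamical invariants

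We return to (1.1). As in [6], linear dynamical invariants are expressed by the condition that $F\in C^1(\mathbb R^n,\mathbb R^n)$ takes its values in a subspace $S$, of dimension $r\ge1$. The trajectory then stays in $x_0+S$.

**Lipschitz conditions.** Assume that *some* inner product $\langle\cdot,\cdot\rangle$ on $S$, with norm $|\cdot|$, satisfies for all $x,y\in x_0+S$ and $u\in S$

$$\langle F'(x)u,u\rangle\le\nu|u|^2,\quad\nu<0,\qquad\qquad |(F'(x)-F'(y))u|\le L_2|x-y||u|, \tag{5.1}$$

$$|(F'(x)-F'(x_0))u|\le\delta|\nu||u| . \tag{5.2}$$

Put $L_0=|F(x_0)|$, which we assume to be positive, and $h=L_0L_2/\nu^2$.

Conditions (5.1) are those of [6, Theorem 3.3], required globally but in an unknown inner product. Condition (5.2) is additional. It is the Jacobian approximation condition of [6, Section 4] for the matrix $F'(x_0)$, except that $\delta$ may be arbitrarily large. No bound on $F'(x_0)$ itself is imposed.

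**Convergence analysis.** The stiff linear part is absorbed into the unknown matrix $C$. The appropriate choice of $C$ comes from a pseudo-transient continuation step, which the method itself never has to compute.

**Theorem 5.1** *Assume (5.1) and (5.2), and let $x^*$ be the unique steady state in $x_0+S$. There is a deterministic affine similar method with the following property. Its input consists only of $x_0$, a number $K\ge\max\{2,\delta,h\}$ and a tolerance $0<\varepsilon\le1/4$. It evaluates $F$ and $F'$ only in $x_0+S$ and returns a point $x\in x_0+S$ with*

$$|x-x^*|\le\varepsilon L_0/|\nu|,\qquad |F(x)|\le\varepsilon L_0 .$$

*The number of evaluations is*

$$O\big(r^{24}\log^4(rK)+\log\log(1/\varepsilon)\big),$$

*and the number of real operations is polynomial in $n$, $\log K$ and $\log\log(1/\varepsilon)$.*

**Proof.** The matrix $A=F'(x_0)$ maps $\mathbb R^n$ into $S$, and by (5.1) it is injective on $S$. Hence $S$ is the range of $A$. We compute any basis of $S$ and apply Theorem 4.3 in dimension $r$ to $F:x_0+S\to S$, with

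$$\kappa=8K^2+r .$$

By full affine invariance, the points produced do not depend on the basis. In particular, the method is affine similar.

We have to exhibit an admissible pair. Multiplying the norm by a constant does not change $\nu$, $\delta$ or $h$. So we may assume $L_0=|\nu|$, and then $L_2=h|\nu|$. On $x_0+S$ consider the pseudo-transient continuation step with kept Jacobian,

$$\Theta(x)=x+\tau(I-\tau A)^{-1}F(x),\qquad \tau=\frac1{K^2|\nu|}.$$

By (5.1), $(I-\tau A)^{-1}$ exists on $S$ and has norm at most $1$.

For $u\in S$ let $z=\Theta'(x)u$, and let $\Delta=F'(x)-A$. Then

$$z-u=\tau F'(x)z-\tau\Delta(z-u).$$

Taking the inner product with $2z$ and using (5.1) and (5.2), we find

$$|z|^2-|u|^2+|z-u|^2\le-\frac2{K^2}|z|^2+\frac2K|z-u||z|\le-\frac1{K^2}|z|^2+|z-u|^2 .$$

Therefore

$$|\Theta'(x)|\le(1+K^{-2})^{-1/2}\le1-\frac1{4K^2}.$$

Now consider the map

$$4K^2\big(x-\Theta(x)\big)=-\frac4{|\nu|}(I-\tau A)^{-1}F(x).$$

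It is strongly monotone with constant $1$. Its Jacobian has norm at most $8K^2$ and Lipschitz constant at most $4h$. Its value at $x_0$ has norm at most $4$. In coordinates that are orthonormal for $\langle\cdot,\cdot\rangle$, it therefore satisfies (2.2).

By (4.13), the Newton iterates satisfy $|x^k-x^*|\le(2/\kappa)2^{-2^k}$, which is at most $2^{-2^k}L_0/|\nu|$. For the residuals we obtain

$$|F(x^{k+1})|\le\frac{L_2}2|x^{k+1}-x^k|^2\le\frac{8h}{\kappa^2}\,L_0\,2^{-2^{k+1}}\le L_0\,2^{-2^{k+1}} .$$

Thus $O(\log\log(1/\varepsilon))$ Newton steps suffice. ∎

## Conclusion

For smooth, strongly monotone systems with globally bounded Jacobian, global convergence in polynomial time is compatible with the full affine invariance of Newton's method. For contractive steady state problems satisfying (5.1) and (5.2), both requirements of [6] can be met at once. Unknown linear invariants are preserved, and the distortion $\operatorname{cond}(T)$ enters neither the algorithm nor its cost. The nonlinearity enters only through its logarithm.

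The result is one of complexity theory. The exponents have not been optimized, and exact arithmetic and exact Jacobians are used throughout. The evaluation points may lie far from $x_0$, which is why the hypotheses are global. We do not know whether (5.2) can be dropped, or whether an affine similar method of polynomial cost exists that uses values of $F$ alone.
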